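# Online Algorithms and the Price of Tracking the Best Asset

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online trading algorithm can track the best of $N$ assets with a loss that depends on that asset's own quadratic variation. We price every guarantee of this kind. The capital it requires is given by a one-dimensional minimization over American call prices, up to a factor $(N/M)^{O(M)}$, where $M$ bounds a single return. The formula is exact as $M\to0$, and the exponent has the optimal order for $N\ge\max\{3,1/M\}$. At each fixed $M$ we also find the optimal coefficient in the guarantee of DeMarzo, Kremer and Mansour, and attain it for all learning rates with a single algorithm.

## 1 Introduction

An investor who trades $N$ assets would like to end up nearly as rich as if she had held the best of them. An algorithm that ensures this on every price path is also a hedge for an option on the best asset. Its initial capital therefore bounds the price of that option, with no stochastic model of the market.

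Let $V_{i,T}$ be the value of asset $i$ at time $T$, let its returns satisfy $|r_{i,t}|\le M$, and let $Q_{i,T}=\sum_{t\le T}r_{i,t}^2$ be its *quadratic variation*. The main theorem of DeMarzo, Kremer and Mansour [8, Theorem 1] gives an algorithm that starts with \$1 and whose value $G_T$ satisfies, for every $i$,

$$\ln G_T\ \ge\ \ln V_{i,T}-\frac1\eta\ln\frac1{w_i}-(\eta-1)Q_{i,T}. \tag{1}$$

Here $w$ is a probability vector, and the rate $\eta\ge1$ must satisfy $(1-M)(1-\eta M)\ge1/2$. The rate is chosen in advance and is shared by all the assets, and the loss is linear in $Q_{i,T}$.

We ask what capital $P$ is needed to guarantee $G_T\ge\rho_i(Q_{i,T})V_{i,T}$ for all $i$ and $T$, where $\rho_1,\dots,\rho_N$ are *arbitrary* nonincreasing, right-continuous functions. Let $A_i(c)$ be the Black–Scholes price, at unit volatility, of an American call with strike $c$ that delivers $\rho_i(\tau)$ shares when exercised at time $\tau$. Our main result (Theorem 7) is that

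$$P^*\le P\le P^*\,(N/M)^{CM},\qquad\text{where}\quad P^*=\inf_{c>0}\Big\{c+\sum_iA_i(c)\Big\},$$

for an absolute constant $C$. Thus jumps add at most $CM\ln(N/M)$ to the optimal loss in log wealth, whatever the shape of the guarantee and the horizon. We also show that their worst-case cost is at least $M(\ln N-1)$.

To see where the formula comes from, suppose that we owe the largest of the amounts $Y_1,\dots,Y_N$. Holding \$100 in cash and a call with strike \$100 on each $Y_i$ covers the debt. This looks wasteful, since several calls may pay at once. However, the market can correlate the assets so that exactly one call pays, and at the best strike nothing is wasted. At that same strike the cash borrowed to hedge the calls cancels the cash that we hold. The resulting algorithm needs no loans, no short sales and no risk free asset.

For guarantees of the form (1) we have sharper results at every fixed $M$. The optimal coefficient of $Q_{i,T}$ is

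$$\lambda(\eta,M)=\frac1{M^2}\Big(\ln(1-M)-\frac1\eta\ln(1-\eta M)\Big),$$

and the full range of rates is $1\le\eta<1/M$ (Theorem 4 and Corollary 13). This coefficient is at most $\eta-1$ wherever (1) applies, and tends to $(\eta-1)/2$ as $M\to0$. One algorithm attains it for all rates simultaneously, with an overhead whose leading term is necessary (Theorem 5).

The closest work in online learning is that of Chen, Luo and Wei [7], who solved the "impossible tuning" problem for additive gains. In our scale their regret to expert $i$ is $O\big(M\ln(NT)+\sqrt{Q_{i,T}\ln(NT)}\big)$. Corollary 6 has leading constant $\sqrt2$ and no dependence on $T$, and Theorem 7 describes all such guarantees at once. The closest results in option pricing [9, 2, 1] find optimal strategies, or their Black–Scholes limit, for one risky asset with a known budget. We know of no earlier characterization for $N$ assets with unknown variations. Appendix A reviews related work and credits the techniques that we borrow.

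## 2 Model

There are $N\ge2$ assets, with $V_{i,0}=1$ and $V_{i,t}=V_{i,t-1}(1+r_{i,t})$. The only restriction on the price path is $|r_{i,t}|\le M_i$, where $M_i\in(0,1)$. We write $M=\max_iM_i$. A risk free asset is allowed, and can be given an arbitrarily small $M_i$.

An *online trading algorithm* starts with capital $G_0$. In period $t$ it selects a portfolio $x_t$ in the simplex $\Delta$, as a Borel function of the earlier returns. Its value becomes $G_t=G_{t-1}(1+\sum_ix_{i,t}r_{i,t})$.

**Definition 1** *A* profile *is a nonincreasing, right-continuous function from $[0,\infty)$ to $[0,\infty)$. The* price *$P(\rho)$ of profiles $\rho=(\rho_1,\dots,\rho_N)$ is the infimum of the capitals $G_0$ from which some algorithm ensures*

$$G_T\ge\max_i\rho_i(Q_{i,T})V_{i,T}$$

*for all $T\ge0$ and all price paths.*

If $\rho_i=e^{-R_i}$, then $\ln P(\rho)$ is the infimum of the constants $a$ for which an algorithm starting with \$1 can guarantee $\ln G_T\ge\ln V_{i,T}-R_i(Q_{i,T})-a$ for all $i$.

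**Claim 2** *Suppose that the returns form a martingale difference sequence with $|r_{i,t}|\le M_i$, and that $T$ is an almost surely finite stopping time. Then $P(\rho)\ge E\max_i\rho_i(Q_{i,T})V_{i,T}$.*

**Proof:** The value of any algorithm is a nonnegative martingale, so $EG_T\le G_0$. □

## 3 An online trading strategy: `strike`

The algorithm `strike` combines $N$ single-asset hedges.

**Notation:** An *$M$-potential* is a Borel function $u(v,q)\ge0$, defined for $v>0$ and $q\ge0$, that is continuously differentiable and nondecreasing in $v$ and satisfies

$$u(v(1+r),q+r^2)\le u(v,q)+rv\,\partial_vu(v,q)\qquad\text{for }|r|\le M. \tag{2}$$

It is *superlinear* if $u(v,q)/v\to\infty$ as $v\to\infty$, for each $q$. It *covers* a profile $\rho$ if $1+u(v,q)\ge\rho(q)v$ everywhere.

For $1\le\eta<1/M$ and $r\ge-M$, differentiating the left side below and integrating back gives

$$\ln(1+r)-\frac1\eta\ln(1+\eta r)=r^2(\eta-1)\int_0^1\frac{s\,ds}{(1+sr)(1+s\eta r)}.$$

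The integral decreases in $r$, and at $r=-M$ the right side is $M^2\lambda(\eta,M)$. Hence

$$(1+r)^\eta e^{-\eta\lambda(\eta,M)r^2}\le1+\eta r,\qquad\text{with equality at }r=-M. \tag{3}$$

So $v^\eta e^{-\eta\lambda(\eta,M)q}$ is an $M$-potential. The same identity shows that $\lambda(\cdot,M)$ increases continuously from $0$ to $\infty$ on $[1,1/M)$, and that

$$\frac{\eta-1}2\le\lambda(\eta,M)\le\frac{\eta-1}{2(1-M)(1-\eta M)}. \tag{4}$$

**Algorithm `strike`:** The algorithm is given an $M_i$-potential $u_i$ for each asset, at least one of them superlinear. After period $t$ it computes

$$\Gamma_t=\min_{c>0}\ c\Big(1+\sum_iu_i(V_{i,t}/c,\,Q_{i,t})\Big).$$

The minimum exists because the objective tends to infinity at both ends. With $c_t$ the smallest minimizer, the next portfolio is

$$x_{i,t+1}=V_{i,t}\,\partial_vu_i(V_{i,t}/c_t,\,Q_{i,t})\,/\,\Gamma_t .$$

**Lemma 3** *The portfolios of `strike` lie in $\Delta$. Whenever $u_i$ covers $\rho_i$, the algorithm ensures $G_T/G_0\ge\rho_i(Q_{i,T})V_{i,T}/\Gamma_0$. Consequently, any potentials that cover $\rho_1,\dots,\rho_N$, superlinear or not, give*

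$$P(\rho)\le c\Big(1+\sum_iu_i(1/c,0)\Big)\qquad\text{for every }c>0. \tag{5}$$

**Proof:** The fractions are nonnegative. The first order condition at $c_t$ reads $1+\sum_iu_i=\sum_i(V_{i,t}/c_t)\partial_vu_i$, so they sum to one. Using the old strike $c_t$ in period $t+1$ and applying (2), we get

$$\Gamma_{t+1}\le\Gamma_t\Big(1+\sum_ix_{i,t+1}r_{i,t+1}\Big).$$

Therefore $G_T/G_0\ge\Gamma_T/\Gamma_0$. Covering gives $\Gamma_T\ge\rho_i(Q_{i,T})V_{i,T}$. For (5), add to $u_1$ an arbitrarily small multiple of a superlinear potential from (3). □

Our first application gives each asset its own rate. For $\eta_i\in(1,1/M_i)$ and $a\in\mathbb R^N$ define

$$\Psi(a)=\max_{p\in\Delta}\sum_ie^{-a_i}p_i^{1-1/\eta_i}.$$

**Theorem 4** *With suitable potentials and $G_0=1$, `strike` guarantees, for all $i$ and $T$,*

$$\ln G_T\ge\ln V_{i,T}-a_i-\lambda(\eta_i,M_i)Q_{i,T}-\ln\Psi(a).$$

For equal rates and $a_i=\frac1\eta\ln\frac1{w_i}$, Hölder's inequality gives $\Psi(a)=1$. We then recover (1) with $\lambda(\eta,M)$ in place of $\eta-1$. The next theorem removes the need to choose a rate.

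**Theorem 5** *Let $w\in\Delta$ have positive entries and let $\varepsilon\in(0,1]$. With suitable potentials and $G_0=1$, `strike` guarantees, simultaneously for all $i$, all $T$ and all $\eta\in[1,1/M_i)$,*

$$\ln G_T\ge\ln V_{i,T}-\varepsilon-\frac{K+\ln K+1}{\eta}-\lambda(\eta,M_i)Q_{i,T},$$

*where $K=\ln\frac1{w_i}+J+2\ln(2+J)+2$ and $J=\max\{0,\ln\frac1{\varepsilon\eta}\}$.*

**Corollary 6** *Suppose that $M_i\le1/2$. Let $L$ be the value of $K+\ln K+1$ at $J=\max\{0,\ln((M_i+\sqrt{Q_{i,T}})/\varepsilon)\}$. The same algorithm guarantees*

$$\ln G_T\ge\ln V_{i,T}-\varepsilon-M_iL-\sqrt{\frac{2LQ_{i,T}}{1-M_i}}.$$

The proofs are in Appendix B. To compare with [7], take additive gains $g_{i,t}\in[-1,1]$ and set $r_{i,t}=\kappa g_{i,t}$ and $M_i=\varepsilon=\kappa$. The regret to expert $i$ is then at most $1+L+(2L\sum_tg_{i,t}^2)^{1/2}$, plus an error that vanishes with $\kappa$ at each fixed horizon.

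## 4 A robust upper bound for all profiles

Let $B$ be a standard Brownian motion with its usual filtration $(\mathcal F_s)$, and let $S_s=e^{B_s-s/2}$. Define

$$A_i(c)=\sup_\tau E\big(\rho_i(\tau)S_\tau-c\big)^+,\qquad F(c)=c+\sum_iA_i(c),\qquad P^*(\rho)=\inf_{c>0}F(c),$$

where $\tau$ ranges over bounded stopping times.

**Theorem 7** *There is an absolute constant $C$ such that, for all $N\ge2$, all jump bounds and all profiles,*

$$P^*(\rho)\le P(\rho)\le P^*(\rho)\,(N/M)^{CM}.$$

We prove the upper bound here and the lower bound in Section 5.

### 4.1 Hedging against jumps

The exercise boundary of our American call may be very irregular, so we do not estimate the derivatives of its price. We first dominate the call by a fixed portfolio of digital options, and then hedge each digital option against jumps.

Let $\Phi$ be the standard normal distribution function. For $0\le q<t$ put

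$$D_t(v,q)=E\big[vS_{t-q}\mathbf 1\{vS_{t-q}\ge1\}\big]=v\,\Phi\Big(\frac{\ln v+(t-q)/2}{\sqrt{t-q}}\Big),$$

and put $D_t(v,q)=0$ for $q\ge t$. The following two lemmas are proved in Appendix C.

**Lemma 8** *Fix $i$ and $\Lambda>0$. There are finitely many dates $t\in(0,8\Lambda]$ and measures $\mu_t$ on $(0,\infty)$, of combined mass at most $\rho_i(0)$, such that*

$$W(v,q)=\rho_i(8\Lambda)v+\sum_t\int bD_t(v/b,q)\,\mu_t(db)$$

*satisfies $1+W(v,q)\ge\rho_i(q)v$ everywhere and, for all $c>0$,*

$$cW(1/c,0)\le A_i(c)+e^{-\Lambda}\big(\rho_i(0)+\sqrt{c\rho_i(0)}\big).$$

**Lemma 9** *There are absolute constants $M_0,C_0>0$ with the following property. If $M\le M_0$, $\Lambda\ge\ln(1/M)$ and $0<t\le8\Lambda$, then there is an $M$-potential $U_t\ge D_t$, with $\partial_vU_t$ bounded, such that*

$$U_t(v,0)\le D_t(e^{C_0M\Lambda}v,0)+e^{-\Lambda}v.$$

**Proof of the upper bound in Theorem 7:** Immediate exercise shows that $F(c)\ge\max\{c,\rho_i(0)\}$ for every $i$. Buying and holding therefore gives $P\le\sum_i\rho_i(0)\le NP^*$. This settles the case $M>M_0$, provided that $C\ge1/M_0$.

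Let $M\le M_0$, $\Lambda=\ln(N/M)$ and $\delta=C_0M\Lambda$. Obtain $u_i$ from the function $W$ of Lemma 8 by replacing each $D_t$ with $U_t$. Then $u_i$ is an $M$-potential that covers $\rho_i$, and

$$u_i(v,0)\le W(e^\delta v,0)+\rho_i(0)e^{-\Lambda}v.$$

For $c'=e^\delta c$ it follows that

$$c'u_i(1/c',0)\le e^\delta\big(A_i(c)+3e^{-\Lambda}F(c)\big).$$

Applying (5) at $c'$ and using $Ne^{-\Lambda}=M$, we get $P\le e^\delta(1+3M)F(c)$. Since $\Lambda\ge\ln2$, we have $1+3M\le e^{5M\Lambda}$. Taking the infimum over $c$ completes the proof. □

### 4.2 Special cases

**Budgets:** Let $\rho_i(q)=\mathbf 1\{q<\bar Q_i\}$. The guarantee hedges an option on the best of the assets that have stayed within their budgets. Here $A_i(c)$ is the European Black–Scholes price with total variance $\bar Q_i$.

**Profiles with an explicit price:** Let $w\in\Delta$ have positive entries. Let $\mu$ be a measure with compact support in $(1,\infty)$ and $\int(\eta-1)\,d\mu=1$. Put

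$$h_i(v,q)=w_i\int v^\eta e^{-\eta(\eta-1)q/2}\,d\mu(\eta),\qquad\rho_i(q)=\min_{v>0}\frac{1+h_i(v,q)}v.$$

Then $P^*(\rho)=\int\eta\,d\mu$.

To verify this, note that the minimizer $v_i(q)$ solves $v\,\partial_vh_i-h_i=1$. So $v_i$ is continuous, $v_i(0)>1$, and $h_i$ is bounded on $\{v\le v_i(q)\}$. The martingale $h_i(S_s/c,s)$ tends to zero almost surely. It dominates $(\rho_i(s)S_s/c-1)^+$, with equality when $S_s/c=v_i(s)$. Stopping on this curve shows that $A_i(c)=c\,h_i(1/c,0)$ for $c$ near $1$. There the convex function $F$ equals $c+\int c^{1-\eta}d\mu$, whose derivative vanishes at $c=1$. Hence $P^*=F(1)=\int\eta\,d\mu$.

Taking uniform weights and a single atom, and rescaling, shows that the common profile $e^{-\lambda q}$ has

$$P^*=N^{1/(1+2\lambda)}. \tag{6}$$

## 5 A robust lower bound

We use two markets. The first makes many small correlated moves and proves $P\ge P^*$. The second uses jumps of the largest permitted size.

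### 5.1 Combining single-asset markets

For $p\in[0,1]$ let

$$b_i(p)=\sup E\big[\rho_i(\tau)S_\tau\mathbf 1_{\mathcal E}\big],$$

where $\tau$ is a bounded stopping time and $\mathcal E\in\bigcup_H\mathcal F_H$ has probability $p$. This is the most that asset $i$ can contribute if it is the winner with probability $p$.

**Lemma 10** $P^*(\rho)\le\sup_{p\in\Delta}\sum_ib_i(p_i)$.

**Proof:** Each $b_i$ is bounded by $\rho_i(0)$, and it is concave. To see concavity, use an event of $\mathcal F_h$ with a prescribed probability to choose between two pairs $(\tau,\mathcal E)$, and apply the chosen pair to $B_{h+\cdot}-B_h$. As $h\to0$ the payoff tends to the corresponding average, because $S_h\to1$ in $L^1$ and $\rho_i$ is right-continuous.

For real $c$ we have $A_i(c)=\sup_p(b_i(p)-cp)$, since the best event for a given $\tau$ is $\{\rho_i(\tau)S_\tau>c\}$. The function

$$b(s)=\sup\Big\{\sum_ib_i(p_i):p\in[0,1]^N,\ \sum_ip_i=s\Big\}$$

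is concave on $[0,N]$. So it has a supergradient $c$ at the interior point $1$, and

$$F(c)=c+\sup_s\big(b(s)-cs\big)=b(1).$$

Finally, $F$ is continuous, and it is nonincreasing on $(-\infty,0]$. Hence $P^*\le F(c)$ whatever the sign of $c$. □

The next lemma says that a single market realizes all $N$ contributions. Its proof is in Appendix D.

**Lemma 11** *For every $p\in\Delta$ we have $P(\rho)\ge\sum_ib_i(p_i)$.*

Lemmas 10 and 11 complete the proof of Theorem 7.

### 5.2 A fixed jump size

At every jump size, Theorem 4 is optimal to within an additive $1/\eta_i$ in the loss to asset $i$.

**Theorem 12** *Let $\eta_i\in(1,1/M_i)$ and $\rho_i(q)=e^{-a_i-\lambda(\eta_i,M_i)q}$. Put $a_i'=a_i+\ln(1+1/\eta_i)$. Then $\Psi(a')\le P(\rho)\le\Psi(a)$.*

The proof is in Appendix D.

**Corollary 13**

*(a) Let all jump bounds equal $M$, and let $\eta\ge1$ and $\lambda\ge0$. The guarantee $\ln G_T\ge\ln V_{i,T}-\frac1\eta\ln N-\lambda Q_{i,T}$ is achievable from \$1 for every $N$ if and only if $\eta<1/M$ and $\lambda\ge\lambda(\eta,M)$.*

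*(b) Suppose that the profiles of Theorem 12 are achieved from \$1, with parameters $(a_1,\eta_1)$ for asset 1 and $(a,\eta)$ for all the others. If $\varepsilon'=a_1+1/\eta_1\le1/\eta$, then*

$$a\ge\frac1\eta\Big(\ln(N-1)+\ln\frac1{\varepsilon'\eta}-2\Big).$$

*(c) If all jump bounds equal $M$, then $\sup_\rho P(\rho)/P^*(\rho)\ge N^M/(1+M)$.*

**Proof:** (a) Sufficiency is Theorem 4, or buying and holding when $\eta=1$. If the condition fails, there is $\eta'\in(1,\min\{\eta,1/M\})$ with $\lambda(\eta',M)\ge\lambda$. Theorem 12 then gives $1\ge N^{1/\eta'-1/\eta}/2$, which is false for large $N$.

(b) We have $a_1\ge0$ from the guarantee at $T=0$. Spread mass $p=\varepsilon'\eta$ evenly over assets $2,\dots,N$. Theorem 12 gives

$$1\ge e^{-\varepsilon'}(1-p)+e^{-a-1/\eta}\,p\,\big((N-1)/p\big)^{1/\eta}.$$

The claim follows because $1-e^{-\varepsilon'}(1-p)\le p+\varepsilon'\le pe^{1/\eta}$.

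(c) For the common profile $e^{-\lambda(\eta,M)q}$ we have $P\ge N^{1/\eta}/(1+1/\eta)$. As $\eta\to1/M$, (6) gives $P^*\to1$. □

If asset 1 is risk free and $M_1$ is small enough, the algorithm of Theorem 5 has $\varepsilon'\le2\varepsilon$. Part (b) then shows that the term $J$ is needed, with coefficient one.

By part (c) and Theorem 7, the worst-case value of $\ln(P/P^*)$ is $\Theta(M\ln N)$ for $N\ge\max\{3,1/M\}$. We have not optimized $C$, and we do not know whether the term $M\ln(1/M)$ is needed for smaller $N$.

## A Literature review

The guarantee (1) adapts the Prod algorithm [6] to trading, and [13] extends this approach to exotic options. The adaptive bounds of [12, 15, 11] measure variation relative to the algorithm's own gains, so they are not stated as a payoff determined by the market alone. Optimal trade-offs at a fixed horizon are known for two experts and in one dimension [14, 19]. For continuous prices, the use of quadratic variation as a clock for hedging appears in [17].

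Several of our tools come from earlier work.

- The inequality $\max_iY_i\le c+\sum_i(Y_i-c)^+$, and its tightness for random variables with given marginals, are due to Lai and Robbins [16]. Lemma 11 shows that it remains tight when the assets must be martingales in one filtration.
- Tournaments of winning probabilities, as in the proof of Lemma 11, are studied in [3].
- Individual rates with a line search appear in [4, 7], and mixtures over rates in [15].
- Inequality (3) is a multiplicative form of an inequality in [10].
- Lemma 8 is a version of the early exercise premium decomposition [5].
- In Lemma 9 we verify (2) through a second derivative in the return, after a change of variables. This method is from [20], where it is applied to a different potential.

## B Proofs from Section 3

**Proof of Theorem 4:** For $\eta>1$ and $y>0$ we have $\max_{p\ge0}(yp^{1-1/\eta}-p)=\kappa_\eta y^\eta$, where $\kappa_\eta=(\eta-1)^{\eta-1}\eta^{-\eta}$. Let

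$$\rho_i(q)=e^{-a_i-\lambda(\eta_i,M_i)q},\qquad u_i(v,q)=\kappa_{\eta_i}(\rho_i(q)v)^{\eta_i}.$$

By (3), $u_i$ is a superlinear potential. The choice $p=1$ shows that it covers $\rho_i$. Moreover,

$$c\,u_i(1/c,0)=\max_{p\ge0}\big(e^{-a_i}p^{1-1/\eta_i}-cp\big),$$

and the maximizer $p_i(c)$ decreases continuously from $\infty$ to $0$. Choose $c$ with $\sum_ip_i(c)=1$. Then

$$\Gamma_0\le\sum_ie^{-a_i}p_i(c)^{1-1/\eta_i}\le\Psi(a),$$

and Lemma 3 applies. □

**Proof of Theorem 5:** For real $\ell$ let $\eta_\ell=\max\{1,e^\ell/\varepsilon\}$, and define

$$u_i(v,q)=\varepsilon w_i\int_{\{\ell:\ \eta_\ell<1/M_i\}}\big(ve^{-\lambda(\eta_\ell,M_i)q}\big)^{\eta_\ell}\frac{d\ell}{2(1+|\ell|)^2}.$$

These are superlinear potentials by (3). The choice $c=1$ gives $\Gamma_0\le1+\varepsilon\le e^\varepsilon$.

Fix $i$ and $\eta$. Put $\ell_0=\ln(\varepsilon\eta)$, $\delta=1/K<0.3$, $\theta=\max\{1,\eta e^{-\delta}\}$ and $y=ve^{-\lambda(\eta,M_i)q}$. For $\ell\in[\ell_0-\delta,\ell_0]$ we have $\theta\le\eta_\ell\le\eta$. Hence, when $y\ge1$,

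$$u_i(v,q)\ge my^\theta,\qquad\text{where}\quad m=\frac{\varepsilon w_i\delta}{2(2+|\ell_0|)^2}.$$

The function $e^\ell/(2+\ell)^2$ increases for $\ell\ge0$, so $e^{\ell_0}/(2+|\ell_0|)^2\ge e^{-J}/(2+J)^2$. Therefore

$$\ln\frac1{\theta m}\le K-2+\ln K+\delta+\ln2\le K+\ln K-1=:K'.$$

The weighted AM–GM inequality gives $1+my^\theta\ge(\theta m)^{1/\theta}y$. Thus $1+u_i\ge e^{-K'/\theta}y$ for $y\ge1$, and this is trivial for $y<1$. Since $e^\delta\le K/(K-1)$,

$$\frac{K'}\theta\le\frac1\eta\Big(K+\ln K+\frac{\ln K}{K-1}\Big)\le\frac{K+\ln K+1}\eta.$$

Lemma 3 gives the stated bound. The potentials do not depend on $\eta$, so it holds for all $\eta$ at once. □

**Proof of Corollary 6:** Write $Q=Q_{i,T}$ and suppose that $Q>0$. Let

$$\beta=\sqrt{\frac{Q}{2L(1-M_i)}}\le\sqrt Q,\qquad\eta=\max\Big\{1,\frac1{M_i+\beta}\Big\}.$$

Then $1/\eta\le M_i+\beta\le M_i+\sqrt Q$, so $K+\ln K+1\le L$. By (4), $\lambda(\eta,M_i)\le1/(2(1-M_i)\beta)$. The loss in Theorem 5 is therefore at most $\varepsilon+M_iL+2L\beta$, as required. If $Q=0$, let $\eta\to1/M_i$. □

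## C Proofs from Section 4

**Proof of Lemma 8:** We drop the index $i$. Let $H=8\Lambda$, $h=H/n$ and $t_j=jh$, where $n$ is so large that $E|S_h-1|\le e^{-\Lambda}$. Define

$$W_n(v)=\rho(H)v,\qquad W_j(v)=\max\{\rho(t_j)v-1,\ EW_{j+1}(vS_h)\}\quad(0\le j<n).$$

By backward induction, $W_j$ is nonnegative and $\rho(0)$-Lipschitz, and $(1+W_j(v))/v$ is nonincreasing and at least $\rho(t_j)$. Let $\Pi_j(v)=W_j(v)-EW_{j+1}(vS_h)$. Then

$$\frac{\Pi_j(v)}v=\Big(\rho(t_j)-\frac{1+EW_{j+1}(vS_h)}v\Big)^+.$$

This function is continuous and nondecreasing, vanishes near $0$, and is at most $\rho(t_j)-\rho(t_{j+1})$. It is therefore the distribution function of a measure $\mu_{t_{j+1}}$ on $(0,\infty)$. These measures have combined mass at most $\rho(0)$, and we use them to define $W$.

For $t_j\le q<t_{j+1}$, telescoping gives

$$W(v,q)=\rho(H)v+\sum_{l=j}^{n-1}E\,\Pi_l(vS_{t_{l+1}-q})=EW_j(vS_{t_{j+1}-q})\ge\rho(t_j)v-1.$$

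For $q\ge H$ we have $W(v,q)=\rho(H)v$. In both cases $1+W(v,q)\ge\rho(q)v$.

At $q=0$ we get $W(v,0)=EW_0(vS_h)\le W_0(v)+e^{-\Lambda}\rho(0)v$. Now $W_0(v)$ is the value of a stopping problem on the dates $t_0,\dots,t_n$. Its reward is $\rho(\tau)vS_\tau-1$ before $H$, and $\rho(H)vS_H$ at $H$. Since $x\le(x-1)^++\sqrt x$ and $E\sqrt{S_H}=e^{-H/8}=e^{-\Lambda}$, we obtain

$$cW_0(1/c)\le A(c)+e^{-\Lambda}\sqrt{c\rho(0)}.$$

This proves the lemma. □

**Proof of Lemma 9:** Let $k=C_1M$, where $C_1\ge1$ is an absolute constant chosen below. We then take $M_0$ small enough that $k\le1/200$ and $\Lambda$ is large. The constants in $O(\cdot)$ are absolute and do not depend on $C_1$.

*The potential.* Put $s=200k\sqrt\Lambda$ and $\gamma=e^{-2\Lambda}$. We use the variables

$$\tau=t+s^2-q,\qquad y=\ln v+\tau/2,$$

in the range $\tau\ge s^2/2$, where in particular $\tau\ge k^2$. Define

$$a(\tau)=\frac{s^2}{k^2}+\tau+2\ln\frac\tau{s^2},\qquad Y=y+ka(\tau),\qquad\xi=\frac{kY}\tau,\qquad z=\frac{\sqrt\tau}k(\xi+\xi^2).$$

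Fix a smooth even function $\chi$, nonincreasing in $|\xi|$, that equals $1$ for $|\xi|\le1/20$ and $0$ for $|\xi|\ge1/10$. Let

$$f=\chi(\xi)\Phi(z)+(1-\chi(\xi))\mathbf 1\{\xi>0\},\qquad U=v\big(f+\gamma(1+\tau)\big).$$

The function $f$ is smooth, takes values in $[0,1]$, and is nondecreasing in $y$. By the choice of $s$,

$$|z|\ge4\sqrt\Lambda\qquad\text{when }1/20\le|\xi|\le1/10. \tag{7}$$

Set $U_t=U$ for $q<t$ and $U_t=0$ for $q\ge t$.

*Inequality (2).* There is nothing to prove at a point $(v_0,q_0)$ with $q_0\ge t$. If $q_0<t$, then $g(r)=U(v_0(1+r),q_0+r^2)$ is defined on $[-M,M]$, because $M^2\le s^2/2$. Since $U_t\le U$ there, it suffices to show that $g''\le0$.

For a function of the form $v\bar f(y,\tau)$, write $\mathcal D=\partial_\tau+\frac12\partial_y$. At the point $(v,q)=(v_0(1+r),q_0+r^2)$ the chain rule gives

$$\frac{g''(r)}v=\frac{\bar f_y+\bar f_{yy}}{(1+r)^2}-\frac{4r}{1+r}\mathcal D(\bar f+\bar f_y)+4r^2\mathcal D^2\bar f-2\mathcal D\bar f.$$

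This expression is linear in $\bar f$ and equals

$$-(2\bar f_\tau-\bar f_{yy})+O\Big(M\big(|\bar f_y|+|\bar f_\tau|+|\bar f_{yy}|+|\bar f_{y\tau}|\big)+M^2|\bar f_{\tau\tau}|\Big). \tag{8}$$

The term $\gamma(1+\tau)$ contributes at most $-\gamma$ to (8). It remains to show that $f$ contributes at most $\gamma$.

First consider $f^0=\Phi(z)$ on $|\xi|\le1/10$. Put

$$\pi=\frac{\Phi'(z)}{\sqrt\tau},\qquad\omega=1+\frac1{\sqrt\tau}+\frac{|\xi|}k\le\frac3k.$$

We have $a'=1+2/\tau$, $\xi_y=k/\tau$ and $\xi_\tau=(k^2a'-\xi)/\tau=O(1/\tau)$. Hence

$$\sqrt\tau\,z_y=1+2\xi,\qquad\sqrt\tau\,z_{yy}=\frac{2k}\tau,\qquad\sqrt\tau\,z_\tau=-\frac{\xi+3\xi^2}{2k}+ka'(1+2\xi).$$

Using $f^0_\alpha=\Phi'(z)z_\alpha$ and $f^0_{\alpha\beta}=\Phi'(z)(z_{\alpha\beta}-zz_\alpha z_\beta)$, we find

$$2f^0_\tau-f^0_{yy}=\pi\Big[\frac{2\xi^2+8\xi^3+4\xi^4}k+2ka'(1+2\xi)-\frac{2k}\tau\Big]\ge\pi\Big[\frac{\xi^2}k+k+\frac k\tau\Big]\ge\frac{k\omega^2\pi}3.$$

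The quantities $z/\sqrt\tau$, $\sqrt\tau z_\tau$ and $\sqrt\tau z_{yy}$ are all $O(\omega)$. One more differentiation gives

$$\sqrt\tau\,z_{y\tau}=O(1/\tau)=O(\omega^2),\qquad\sqrt\tau\,z_{\tau\tau}=O(1/(k\tau))=O(\omega^2/k).$$

Therefore

$$f^0_y=O(\pi),\qquad f^0_\tau,\ f^0_{yy}=O(\omega\pi),\qquad f^0_{y\tau}=O(\omega^2\pi),\qquad f^0_{\tau\tau}=O(\omega^2\pi/k). \tag{9}$$

Since $M\le k$, the error term of (8) for $f^0$ is $O(M\omega^2\pi)$. Choose $C_1$ so large that it is at most $k\omega^2\pi/3$. Then the contribution of $f$ is nonpositive on $|\xi|\le1/20$.

On $1/20\le|\xi|\le1/10$ we have

$$f=\mathbf 1\{\xi>0\}+\chi(\xi)\big(\Phi(z)-\mathbf 1\{z>0\}\big).$$

By (7), both $\Phi'(z)$ and $|\Phi(z)-\mathbf 1\{z>0\}|$ are at most $e^{-8\Lambda}$. The first derivatives of $\xi$ are $O(k^{-2})$ and its second derivatives are $O(k^{-4})$. By (9), all first and second derivatives of $f$ are $O(k^{-4}e^{-8\Lambda})$. This is $O(e^{-4\Lambda})$, because $k\ge M\ge e^{-\Lambda}$. So for large $\Lambda$ the contribution of $f$ is at most $\gamma$.

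On $|\xi|>1/10$ the function $f$ is locally constant. This proves (2). The same estimates show that $\partial_vU_t$ is bounded.

*Domination.* Let $q<t$, $\tau_0=t-q$ and $y_0=\ln v+\tau_0/2$, so that $D_t=v\Phi(y_0/\sqrt{\tau_0})$. Note that $Y\ge y_0+s^2/k$. We claim that, for $\xi\le1/10$,

$$y_0/\sqrt{\tau_0}\le Y/\sqrt\tau\le z.$$

The second inequality holds because $z=Y/\sqrt\tau+\sqrt\tau\,\xi^2/k$. The first is clear if $Y<0$. If $Y\ge0$, it follows from

$$Y\sqrt{\tau_0/\tau}\ge Y\tau_0/\tau=Y-\xi s^2/k\ge y_0.$$

For $-1/20\le\xi\le1/10$ we conclude that $D_t/v\le\Phi(z)\le f$. For $\xi<-1/20$ we get $D_t/v\le\Phi(-s/(20k))\le\gamma$. For $\xi>1/10$ we have $f=1$. Thus $U_t\ge D_t$.

*Initial cost.* At $q=0$ we have $\tau=t+s^2\le9\Lambda$ and $\tau/s^2\le k^{-2}\le e^{2\Lambda}$. Hence $Y-y_0=O(k\Lambda)$. By (7), there is an interval of values of $v$ on which $|\xi|\le1/20$ and $z$ runs from $-4\sqrt\Lambda$ to $4\sqrt\Lambda$. On this interval $f=\Phi(z)$, and

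$$z\sqrt t\le z\sqrt\tau+|z|s=Y+\frac{kz^2}{(1+\xi)^2}+|z|s\le y_0+\delta,$$

where $\delta=C_0M\Lambda$ for a suitable absolute constant $C_0$. So $f\le\Phi((y_0+\delta)/\sqrt t)$ on the interval. By monotonicity, $f\le\gamma$ to its left, and $\Phi((y_0+\delta)/\sqrt t)\ge1-\gamma$ to its right. Therefore, for all $v$ and for large $\Lambda$,

$$U_t(v,0)\le v\,\Phi\Big(\frac{y_0+\delta}{\sqrt t}\Big)+\gamma(2+9\Lambda)v\le D_t(e^\delta v,0)+e^{-\Lambda}v.\qquad\square$$

## D Proofs from Section 5

We use two standard facts [18, Chapter V]. Every square integrable $\mathcal F_H$-measurable variable equals its mean plus a stochastic integral of $B$ over $[0,H]$. Also, a continuous local martingale $X$ with $X_0=0$ and $\langle X\rangle_\infty=\infty$ has the form $X_t=B'_{\langle X\rangle_t}$, where $B'$ is a Brownian motion in the time-changed filtration.

We begin with a technical lemma. Call an integrand *simple* if it has the following form. It is constant on each of finitely many deterministic intervals $(s_j,s_{j+1}]$, and equals $1$ after the last of them. Its value on $(s_j,s_{j+1}]$ is a Borel function of the path of $B$ up to $s_j$. Its absolute value is bounded above and bounded away from zero.

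**Lemma 14** *Let $\mathcal E\in\mathcal F_H$ have probability $p$, and let $\gamma>0$. There is a simple integrand $h$ such that the event $\tilde{\mathcal E}$ that $\tilde m=p+\int h\,dB$ hits $1$ before $0$ satisfies $\Pr(\mathcal E\,\triangle\,\tilde{\mathcal E})\le\gamma$.*

**Proof:** Simple integrands are dense among the square integrable predictable processes on $[0,H]$. So we can arrange that $E|\tilde m_H-\mathbf 1_{\mathcal E}|\le\gamma$. Let $\theta$ be the minimum of $H$ and the first time that $\tilde m$ lies in $\{0,1\}$. Then $\Pr(\tilde{\mathcal E}\mid\mathcal F_\theta)=\tilde m_\theta$. At time $\theta$ at least one of the two events has been decided. Hence

$$\Pr(\mathcal E\,\triangle\,\tilde{\mathcal E}\mid\mathcal F_\theta)=|\tilde m_\theta-\Pr(\mathcal E\mid\mathcal F_\theta)|=\big|E[\tilde m_H-\mathbf 1_{\mathcal E}\mid\mathcal F_\theta]\big|.$$

Taking expectations proves the lemma. □

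**Proof of Lemma 11:** For each $i$ fix a pair $(\tau_i,\mathcal E_i)$ that is admissible for $b_i(p_i)$. Let $h_i$, $\tilde m_i$ and $\tilde{\mathcal E}_i$ be given by Lemma 14. We regard all of these as functionals of a Brownian path.

*A tournament.* Construct a continuous martingale $m=(m_1,\dots,m_N)$ with $m(0)=p$ as follows. Choose two positive coordinates, and move them by opposite Brownian increments until one of them is zero. Repeat until only one positive coordinate remains. This takes finite time almost surely. Afterwards move all the coordinates by independent Brownian motions. Exactly one coordinate hits $1$ before $0$, and $\langle m_i\rangle_\infty=\infty$ for every $i$.

*The assets.* Define $X_i$, with $X_i(0)=0$, in finitely many stages, one for each interval of $h_i$. When $\langle X_i\rangle$ reaches $s_j$, evaluate the next value $h_{i,j}$ of $h_i$ on the path of $X_i$ so far, parametrized by its quadratic variation. Then put $dX_i=dm_i/h_{i,j}$ until $\langle X_i\rangle$ reaches $s_{j+1}$. After the last interval put $dX_i=dm_i$.

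The $X_i$ are continuous martingales in one filtration, and $\langle X_i\rangle_\infty=\infty$. So $X_i=B^i_{\langle X_i\rangle}$ for Brownian motions $B^i$. By construction, $m_i(t)$ is the process $\tilde m_i[B^i]$ at time $\langle X_i\rangle_t$. The events $\tilde{\mathcal E}_i[B^i]$ are therefore disjoint.

The time $\sigma_i=\inf\{t:\langle X_i\rangle_t>\tau_i[B^i]\}$ is a finite stopping time of the common filtration. Let $V_i$ be $\exp(X_i-\langle X_i\rangle/2)$, stopped at $\sigma_i$. Since $\tau_i$ is bounded, $V_i$ is a uniformly integrable martingale. Its final value is $S_{\tau_i}[B^i]$.

*Discrete trading.* Take $\delta>0$ with $e^\delta-1\le\min_iM_i$. End a trading period whenever some $\ln V_i$ has moved by $\delta$ since the period began, and end the last one at $\max_i\sigma_i$. By continuity the number $T$ of periods is finite. The returns satisfy the hypotheses of Claim 2.

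By Itô's formula, the sum of the squared increments of $\ln V_i$ differs from $\tau_i[B^i]$ by an integral against $\ln V_i$ whose integrand is bounded by $2\delta$. Each return is $1+O(\delta)$ times the corresponding increment of $\ln V_i$. So $Q_{i,T}\to\tau_i[B^i]$ in probability as $\delta\to0$, and almost surely along a subsequence. Profiles are lower semicontinuous, so Claim 2 and Fatou's lemma give

$$P(\rho)\ge E\max_i\big(\rho_i(\tau_i)S_{\tau_i}\big)[B^i]\ge\sum_iE\big[\rho_i(\tau_i)S_{\tau_i}\mathbf 1_{\tilde{\mathcal E}_i}\big].$$

Let $\gamma\to0$, and then take the supremum over the pairs $(\tau_i,\mathcal E_i)$. □

**Proof of Theorem 12:** The upper bound is Theorem 4. For the lower bound we first describe a *trial* of a single asset with threshold $z\ge1$. We drop the asset's index and write $\lambda=\lambda(\eta,M)$.

For small $\delta>0$, draw independent returns that equal $\delta$ with probability $M/(M+\delta)$ and $-M$ otherwise. They have mean zero, so $Z_t=\prod_{s\le t}(1+\eta r_s)$ is a martingale. The trial succeeds as soon as $Z_t\ge z$. It fails if this has not happened by step $n=\lfloor\delta^{-3/2}\rfloor$. We have

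$$E\sqrt{1+\eta r}=1-\frac\delta M\Big(1-\frac{\eta M}2-\sqrt{1-\eta M}\Big)+O(\delta^2),$$

and the bracket is positive. Since $n\delta\to\infty$, it follows that $E[Z_n;\text{failure}]\le\sqrt z\,E\sqrt{Z_n}\to0$ as $\delta\to0$. On success the stopped value of $Z$ lies in $[z,z(1+\eta\delta)]$. By optional stopping, the probability of success tends to $1/z$.

By the equality case of (3), and because $1+\delta\ge(1+\eta\delta)^{1/\eta}$, a successful trial ends with

$$Ve^{-\lambda Q}\ge z^{1/\eta}e^{-\lambda n\delta^2}\ge z^{1/\eta}e^{-\lambda\sqrt\delta}.$$

Now fix $p\in\Delta$ and an ordering of the assets with $p_i>0$. Let $s_i$ be the total mass of asset $i$ and of those after it. Try the assets in this order, with thresholds $z_i=s_i/p_i$, and stop at the first success. An asset that is not on trial has return zero. As $\delta\to0$, the probability of reaching asset $i$ tends to

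$$\prod_{j\text{ before }i}(1-p_j/s_j)=s_i,$$

so the probability that it is the one to succeed tends to $p_i$. Claim 2 gives

$$P(\rho)\ge\sum_ie^{-a_i}p_i^{1-1/\eta_i}s_i^{1/\eta_i}.$$

It remains to average over orderings. Arrange arcs of lengths $p_i$ around a circle of length one, and pick a uniform point on it. Order the arcs clockwise, so that the arc containing the point comes last. Then $s_i$ is at least the clockwise distance from the start of arc $i$ to the point, and this distance is uniform on $[0,1]$. Hence $Es_i^{1/\eta_i}\ge1/(1+1/\eta_i)$. Maximizing over $p$ gives $P(\rho)\ge\Psi(a')$. □
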